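# The Price of Unknown Error Dependence in Spillover Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much precision a spillover experiment loses because the joint distribution of the errors is unknown. At the analysis stage the loss is often zero. We construct an estimator that, from one realization of the outcomes, matches an oracle who knows the error distribution and sees the outcomes with arbitrarily little added noise. For regular distributions it attains the Cramér–Rao bound itself. It needs a working model whose divergence from the truth vanishes per observation, but no independence, mixing, stationarity or locality. Its confidence intervals remain valid when the working model is wrong. A converse shows that, for regular classes and nondegenerate exposures, such adaptation is possible exactly when the class has sublinear Shannon capacity. At the design stage ignorance has a price: not knowing which Schatten class contains the errors costs a factor of order $\sqrt{\log N}$ on the worst network.

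## 1 Introduction

The networks that transmit spillovers also make unobservables dependent. Neighbors share weather, prices and information, and researchers seldom know in what pattern. Randomization protects validity against this ignorance: recentered instruments identify the spillover effect whatever the errors are (Borusyak and Hull, 2023). Precision is another matter. The best instrument depends on the full error covariance matrix (Borusyak and Hull, 2026), and an experiment supplies one draw of the error vector.

Borusyak, Hull and Munro (2026), henceforth BHM, respond by optimizing the design and instrument against the worst errors in a Schatten-$p$ ball. They treat an oracle who learns the error distribution after the experiment as an infeasible benchmark. They conjecture that a feasible combination of two instruments has vanishing minimax regret over restricted classes (their Appendix B.13).

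This paper determines when the oracle can be matched. Our oracle knows the entire joint distribution of the errors and may use any estimator, linear or not.

We proceed in three steps. First, we show that any function of the residuals yields valid inference, provided a little white noise is added to the residuals beforehand (Theorem 1). The function can be fitted on the full sample by an arbitrary algorithm. Second, we choose the function by denoising under a working model. The resulting estimator matches the oracle whenever the working model's divergence from the truth is small relative to the effective sample size (Theorem 2). The proof rests on a fact of independent interest: after a small random amount of smoothing, randomization makes the likelihood locally quadratic for *every* error distribution with finite second moments (Proposition 1). Third, we prove a converse, which makes adaptive estimation equivalent to universal compression of the errors (Theorem 3).

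We then turn to the design, which must be chosen before any outcome is seen. A single design is within a factor $O(\sqrt{\log N})$ of optimal for all $p$ at once, and this order cannot be improved (Theorem 4).

These results relate to three literatures. The first is adaptive estimation, begun by Stein (1956), Stone (1975) and Bickel (1982), and developed recently by Athey et al. (2023) and Feng et al. (2024). That work assumes independent errors. Its extensions learn a spectrum, a variance function or an innovation density within a specified structure (Hannan, 1963; Robinson, 1987, 2010; Kreiss, 1987). We impose no such structure and characterize which classes permit adaptation. Our condition is the one that governs universal coding (Davisson, 1973).

The second literature studies design-based precision. Thiyageswaran et al. (2026) and Kandiros, Harshaw and Sävje (2026) optimize worst-case criteria, as BHM do. Zhang et al. (2024) show that random regressors make least squares inference robust to unknown correlation. Yu, Zhao and Liu (2026) accommodate fitted adjustments through network cross-fitting. Closest to our question, Park (2026) derives an efficiency bound within a class of unit-level moments and notes that cross-unit restrictions remain unused. In the constant-effects model, our bound covers all estimators.

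The third literature supplies our tools. Adding noise to permit data-dependent choices is familiar from selective inference (Tian and Taylor, 2018). Our slope estimate is related to Brillinger (1982) and to Monte Carlo SURE (Ramani, Blu and Unser, 2008). Our fitting step is a form of denoising score matching (Vincent, 2011; Moran et al., 2020). We also use the mismatched-estimation identity of Verdú (2010) and Weissman (2010), and the random-noise-level argument of Eldan (2020) and El Alaoui and Montanari (2022).

Section 2 develops the theory of estimation, Section 3 treats design, and Section 4 concludes. Proofs are in Appendix A.

## 2 Theory

### 2.1 Setting

Outcomes $y\in\mathbb R^N$ follow $y=\beta x+\varepsilon^0$. The exposure $x$ is a known function of randomized shocks $g$, such as $x=Wg$, and $g$ is independent of $\varepsilon^0$. Let $\mu=\mathbb E[x]$ and $\tilde x=x-\mu$. With $\varepsilon=\varepsilon^0+\beta\mu$,

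$$y=\beta\tilde x+\varepsilon,\qquad \varepsilon\sim P. \tag{1}$$

The *oracle* knows $P$ and estimates $\beta$ in (1). Holding $P$ fixed as $\beta$ varies withholds only the non-experimental information in $\mu$, which recentering also gives up.

Write $S=\operatorname{Var}(x)$, $|f|_S=(f'Sf)^{1/2}$, and $|f|$ for the Euclidean norm. The effective sample size is $n=\operatorname{tr}S$. We consider a sequence of experiments and suppress its index.

**Assumption 1.** For a constant $C_0$:

(a) $\tilde x=Bu$ for a fixed matrix $B$, where $u$ has mean zero, entries in $[-1,1]$, and a dependency graph of degree at most $C_0$;

(b) $BB'\preceq C_0S$, $S\preceq C_0I$, and $n\to\infty$.

In a dependency graph, any two disjoint sets of coordinates with no edge between them are independent. The assumption covers three leading cases.

- It holds under BHM's Assumption 1(a)–(c), the conditions on the network and design in their central limit theorem. Take $B$ to be $W$ projected onto the range of $S$.
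- It holds for any $W$, sparse or dense, under independent or clustered fair coin flips. One scales $x$ so that $\|S\|=1$ and needs only $n\to\infty$.
- It holds for bounded nonlinear exposures with a bounded-degree dependency graph, if the positive eigenvalues of $S$ are bounded below.

**Assumption 2.** $\mathbb E|\varepsilon|^2<\infty$ and $|\varepsilon|_S^2=O_p(n)$.

This makes least squares on $\tilde x$ converge at rate $\sqrt n$. It allows deterministic errors.

### 2.2 Estimator and Inference

Draw $\omega$ uniformly on $[1,2]$. Set $m=\lceil(\log_2n)/8\rceil$, noise levels $s_j=2^{-j}\omega$ for $j=0,\dots,m$, and $t=s_m/2$. Thus $n^{-1/8}/4\le t\le n^{-1/8}$. Let $\zeta_1,\zeta_2,\zeta_3$ be independent $\mathcal N(0,I_N)$ vectors.

**Algorithm 1.**

1. Round $\tilde x'y/|\tilde x|^2$ to the nearest point $\bar\beta$ of a grid with spacing $L=n^{-1/2}\log n$ and a uniformly random offset.
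2. Form the noisy residuals $v_1=y-\bar\beta\tilde x+\sqrt t\,\zeta_1$.
3. Compute $f\in\mathbb R^N$ by any measurable rule. The rule may use $\omega$, the network and further independent draws, but it sees $(g,y,\bar\beta,\zeta_1)$ only through $v_1$.
4. With $D=\zeta_1'Sf/\sqrt t$, report
$$\hat\beta=\bar\beta+\frac{\tilde x'f}{D},\qquad \mathrm{se}=\frac{|f|_S}{|D|}.$$
If $D=0$, report $\hat\beta=\bar\beta$ and $\mathrm{se}=\infty$.

Define $T=\{\tilde x'f-(\beta-\bar\beta)D\}/|f|_S$, so that $|T|=|\hat\beta-\beta|/\mathrm{se}$ when $D\ne0$. Let $T^\circ=\tilde x^{\circ\prime}f/|f|_S$, where $\tilde x^\circ$ is a fresh draw from the design. Set both to zero if $|f|_S=0$.

**Theorem 1.** *Under Assumptions 1 and 2, for every rule in Step 3:*

*(a) The conditional laws of $T$ and $T^\circ$ given $f$ are within $o_p(1)$ in the bounded-Lipschitz metric. If $|B'f|_\infty/|f|_S\to0$ in probability, then $T\Rightarrow\mathcal N(0,1)$.*

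*(b) For every $M<\infty$,*
$$\mathbb E\min\{n(\hat\beta-\beta)^2,M\}\le\mathbb E\min\{n\,\mathrm{se}^2,M\}+o(1).$$

The researcher can therefore act as if $f$ had been fixed in advance. Let $q$ be the $1-\alpha$ quantile of $|T^\circ|$ given $f$, which can be simulated. For any $\eta>0$, the interval $\hat\beta\pm(q+\eta)\,\mathrm{se}$ has asymptotic coverage at least $1-\alpha$.

The reason is that $v_1$ contains two small perturbations of $\varepsilon$: the leftover signal $(\beta-\bar\beta)\tilde x$ and the added noise. No rule can tell them apart. Its response to the noise, which we observe, thus reveals its response to the signal.

### 2.3 Oracle Efficiency

For a law $Q$, let $Q_s=Q*\mathcal N(0,sI)$, and let $\psi^Q_s$ be minus the gradient of its log density. This score is a scaled denoising residual:

$$\psi^Q_s(v)=\frac{v-\mathbb E_Q[\varepsilon\mid\varepsilon+\sqrt s\,\zeta=v]}{s},\qquad\zeta\sim\mathcal N(0,I).$$

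Fix a working model $Q$ with finite second moments. We say that $Q$ *learns* $P$ if

$$\mathrm{KL}(P_\tau\|Q_\tau)=o(n)\quad\text{for every }\tau>0. \tag{2}$$

The divergence may tend to infinity, so a specification test may reject $Q$ with probability approaching one. From now on, Step 3 uses the following rule.

**Algorithm 2.**

1. Set $v_2=v_1+\sqrt t\,\zeta_2$.
2. Form the candidates $f_j=\psi^Q_{s_j}(v_2+\sqrt{s_j-2t}\,\zeta_3)$ for $j=0,\dots,m$. Add any other functions of $v_2$, up to $\sqrt n$ candidates in all.
3. Let $f$ minimize $|\zeta_2/\sqrt t-f|_S$ over the span of the candidates.

We first describe the problem that the oracle faces.

**Proposition 1.** *Suppose Assumption 1 holds and $P$ has finite second moments. Fix $\tau>0$, and let $s$ be uniform on $[\tau,2\tau]$ and observed. In model (1) with errors $P_s$, let $\ell_\lambda$ be the likelihood ratio of $\beta=\lambda/\sqrt n$ to $\beta=0$. Then under $\beta=0$, for each fixed $\lambda$,*

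$$\ell_\lambda=\exp\!\big(\lambda\Delta-\tfrac12\lambda^2H\big)+o_p(1),\qquad\Delta=\frac{\tilde x'\psi^P_s(y)}{\sqrt n},\quad H=\frac{|\psi^P_s(y)|_S^2}{n}.$$

*The sequence $H$ is tight. Along any subsequence with $H\Rightarrow H_\infty$, we have $(\Delta,H)\Rightarrow(H_\infty^{1/2}\xi,H_\infty)$ for an independent standard normal $\xi$.*

To compare estimators, define the asymptotic risk of $\hat\beta$ and the minimax risk of the oracle:

$$\mathcal R(\hat\beta)=\sup_M\limsup\,\mathbb E\min\{n(\hat\beta-\beta)^2,M\},$$
$$\mathcal R^*(P)=\sup_M\limsup\,\inf_{\check\beta}\sup_\beta\mathbb E_{\beta,P}\min\{n(\check\beta-\beta)^2,M\}.$$

The infimum is over all estimators, including randomized ones. For given $P$, the law of $\hat\beta-\beta$ does not depend on $\beta$.

If $P$ has a weakly differentiable density with square-integrable score $\psi$, the Fisher information for $\beta$ is $J(P)=\mathbb E|\psi(\varepsilon)|_S^2$. We call the sequence $P$ *regular* if

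$$J(P)\asymp n,\qquad\frac{|\psi(\varepsilon)|_S^2}{J(P)}\xrightarrow{p}1,\qquad\lim_{\tau\downarrow0}\limsup\frac{J(P)-J(P_\tau)}{n}=0.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $Q$ learns $P$.*

*(a) For every $\tau>0$, $\mathcal R(\hat\beta)\le\mathcal R^*(P_\tau)$.*

*(b) If $P$ is regular, then*
$$\sqrt{J(P)}\,(\hat\beta-\beta)\Rightarrow\mathcal N(0,1),\qquad J(P)\,\mathrm{se}^2\xrightarrow{p}1,\qquad\mathcal R(\hat\beta)=\mathcal R^*(P).$$

Part (a) allows errors that are discrete, globally dependent, or subject to no law of large numbers. The noise $\tau$ denies the oracle knife-edge information, such as the identity of one unit whose error is exactly zero. Part (b) removes this handicap.

The variance $1/J(P)$ is at most $1/\operatorname{tr}(S\Omega^{-1})$, where $\Omega=\mathbb E[\varepsilon^0\varepsilon^{0\prime}]$. The latter is the approximate variance of the infeasible optimal instrument. The comparison holds because a Fisher information matrix dominates the inverse covariance, and the gap can be arbitrarily large for non-Gaussian errors.

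The proof uses $Q$ only to ensure that the $f_j$ are accurate in mean square. Any denoiser with excess squared error $o(n)$ can take its place.

### 2.4 When Adaptation Is Possible

Suppose the researcher knows only that $P$ lies in a class $\mathcal P$. For a finitely supported prior $\nu$ on $\mathcal P$, let $\bar P=\sum\nu(P)P$. The capacity of the class at noise level $\tau$ is

$$\mathrm{Cap}_\tau(\mathcal P)=\sup_\nu\sum_P\nu(P)\,\mathrm{KL}(P_\tau\|\bar P_\tau).$$

It is the most that one noisy error vector can reveal about which member of $\mathcal P$ generated it.

**Theorem 3.** *Suppose Assumption 1 holds, $S\succeq I/C_0$, and $\mathbb E|\varepsilon|^2\le C_0N$ for all $P\in\mathcal P$.*

*(a) If $\mathrm{Cap}_\tau(\mathcal P)=o(n)$ for every $\tau>0$, then one working model learns every sequence from $\mathcal P$.*

*(b) Otherwise, there are $s,\eta>0$ and $M<\infty$ such that, along a subsequence,*
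$$\inf_{\check\beta}\ \sup_{\beta,\,P\in\mathcal P}\mathbb E_{\beta,P_s}\min\{J(P_s)(\check\beta-\beta)^2,M\}\ge1+\eta.$$

*(c) Suppose $P_s$ is regular for every $s>0$ and every sequence from $\mathcal P$. Then the following are equivalent:*

- *$\mathrm{Cap}_\tau(\mathcal P)=o(n)$ for every $\tau>0$.*
- *For every $s>0$, some estimator satisfies $\sqrt{J(P_s)}\,(\check\beta-\beta)\Rightarrow\mathcal N(0,1)$ under errors $P_s$, along every sequence of $\beta$ and $P\in\mathcal P$.*

One identity drives both directions. Divergence equals half the squared error in the score, integrated over noise levels. Sublinear divergence makes that error negligible at almost every level, while linear divergence forces it to be large at some level.

### 2.5 Special Cases

**Simulable Errors.** Condition (2) holds whenever the errors can be approximately simulated from a short description. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

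**Proposition 2.** *If $Q=\sum_kq_kQ^k$, then for every $k$,*
$$\mathrm{KL}(P_\tau\|Q_\tau)\le\log(1/q_k)+\mathsf W_2^2(P,Q^k)/(2\tau).$$

For example, let $\varepsilon=\Phi(\vartheta,\xi)$, where $\xi$ collects any number of latent shocks with known law and $\vartheta\in[0,1]^d$ is unknown. The map $\Phi$ may depend arbitrarily on the network and covariates. Suppose it is Lipschitz in $\vartheta$ in mean square, with a constant polynomial in $n$. A uniform mixture over a fine grid then learns every $\vartheta$, provided $d=o(n/\log n)$. This covers the five stochastic error models in BHM's simulations, and nonlinear models with nearly as many parameters as observations. The shift $\beta\mu$ adds one parameter.

**Gaussian Errors.** Under the conditions of Theorem 3, let $P$ be Gaussian with covariance $\Omega$. Then $J(P_s)=\operatorname{tr}\{S(\Omega+sI)^{-1}\}\asymp n$. The squared score $|\psi|_S^2$ has variance $O(n)$, and $J(P_s)-J(P_{s+\tau})\le\tau n/s^2$. Hence $P_s$ is regular, and Theorem 3(c) applies to every Gaussian class. It tells us exactly when the precision of generalized least squares is attainable at all noise levels.

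**Schatten Classes.** BHM's class $\mathcal F_p(\sigma)$ requires $\|\mathbb E[\varepsilon^0\varepsilon^{0\prime}]\|_p\le N^{1/p}\sigma^2$. Centered Gaussian laws with diagonal covariances and variances in $\{0,\sigma^2\}$ obey this bound. Under the uniform prior their coordinates are independent, so their capacity is proportional to $N$. A Schatten bound alone therefore does not permit adaptation. However, attempting to adapt does no harm.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold. Let $A$ be symmetric with $\|A\|=O(1)$ and $\operatorname{tr}(AS)\asymp n$. If the candidates span $Av_2$ and $A\mu$, then, whether or not $Q$ learns $P$,*
$$\mathcal R(\hat\beta)\le\limsup\ n\,\frac{\mathbb E|A\varepsilon^0|_S^2}{\operatorname{tr}(AS)^2}.$$

The fraction is BHM's approximate variance for the instrument $A\tilde x$, and their minimax instrument has $A=(S^\dagger)^{1/(p+1)}$. Under their Assumption 1(a)–(c), with $N\asymp n$ and $\beta$ bounded, the proposition applies to every sequence in $\mathcal F_p(\sigma)$. So $\hat\beta$ keeps their worst-case guarantee over the whole class, while matching the oracle at every $P$ that $Q$ learns. The first property is the one they conjecture for two-step GMM. We obtain it for a different estimator.

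## 3 Design Without Knowing $p$

Now let $x=Wg$ with $g\in\{0,1\}^K$, $W\ne0$ and $N\ge2$, and drop Assumptions 1 and 2. For a design $\delta$, let $S_\delta=\operatorname{Var}_\delta(x)$. By BHM's Theorem 1, the worst-case approximate variance over $\mathcal F_p(\sigma)$, using the best instrument, is

$$V_p(\delta)=N^{1/p}\sigma^2\big(\operatorname{tr}S_\delta^{p/(p+1)}\big)^{-(p+1)/p}.$$

The cost of committing to a design before knowing $p$ is

$$\mathrm{Price}(W)=\inf_\delta\sup_{p\in[1,\infty]}\frac{V_p(\delta)}{\min_{\delta'}V_p(\delta')}.$$

**Theorem 4.** *Every $W$ has $\mathrm{Price}(W)\le\pi e\lceil\sqrt{\log N}\rceil$. There is a universal $c>0$ such that, for every $N$, some nonnegative $W$ has $\mathrm{Price}(W)\ge c\sqrt{\log N}$.*

The upper bound averages $O(\sqrt{\log N})$ solutions of BHM's relaxed problem and applies Gaussian rounding. The lower bound uses spillovers within nested groups, such as households within villages within districts. Each $p$ favors randomizing at a different level, and one experiment must divide its variation among them.

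## 4 Conclusion

Unknown error dependence need not reduce the asymptotic precision with which a spillover experiment is analyzed. What matters is whether the set of plausible error distributions has sublinear capacity. At the design stage a loss can be unavoidable, but across Schatten classes it grows only as $\sqrt{\log N}$.

The estimation results have limits. They are asymptotic, our tuning rates are not optimized, and we have not studied finite-sample performance. The denoiser for a rich working model may be expensive to compute. We also maintain constant effects and bounded dependence among the randomized components. Relaxing these conditions is a natural next step.

# Appendix

## A Proofs of Main Results

Constants $c,C$ do not depend on $n$ and may change from line to line. Let $\Sigma=\operatorname{Var}(u)$, so that $S=B\Sigma B'$, and let $\Lambda(a)=\log\mathbb E\exp(a'u)$. Assumption 1 gives $\|B\|,\|\Sigma\|\le C$ and $\operatorname{tr}BB'\le Cn$. Hence, for standard normal $\zeta$,

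$$\mathbb E|B'\zeta|^2\le Cn,\qquad\operatorname{Var}|B'\zeta|^2\le Cn,\qquad\mathbb E|B'\zeta|_4^4\le Cn. \tag{A1}$$

### A.1 Two Lemmas on the Design

**Lemma A1.** *We have $\operatorname{Var}|\tilde x|^2\le Cn$. For real $a,b$ with $|a|_\infty,|b|_\infty\le c$,*

$$|\Lambda(a)-\tfrac12a'\Sigma a|\le C|a|_\infty|a|^2,\quad|\nabla\Lambda(a)-\Sigma a|\le C|a|_\infty|a|,\quad\|\nabla^2\Lambda(a)-\Sigma\|\le C|a|_\infty, \tag{A2}$$

$$|\Lambda(a+b)-\Lambda(a)-\Lambda(b)-a'\Sigma b|\le C|a|_\infty|b|(|a|+|b|). \tag{A3}$$

*Proof.* With $F=B'B$,
$$\operatorname{Var}(u'Fu)=2\operatorname{tr}(F\Sigma F\Sigma)+\sum F_{ij}F_{kl}\operatorname{cum}(u_i,u_j,u_k,u_l).$$
The cumulants are bounded and vanish unless their indices form a connected set. Each pair $(i,j)$ thus has boundedly many partners $(k,l)$, and the variance is at most $C\|F\|_F^2\le Cn$.

For the rest we use a polymer expansion in the style of Kotecký and Preiss (1986). Let $d$ be the maximum degree. Set $\gamma^{-1}=3\cdot2^{d+1}(d+1)^2$ and $r=\log(1+\gamma)$. For complex $z$ with $|z|_\infty<r$, put $\phi_k=\exp(z_ku_k)-1$, so that $|\phi_k|\le\gamma$. Let $\Xi(I)=\mathbb E\prod_{k\in I}(1+\phi_k)$.

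We claim that $|\Xi(I)|\ge\frac12|\Xi(I\setminus k)|>0$ for all $k\in I$, and argue by induction on $|I|$. Let $\chi$ be a bounded function of $u_k$. Expanding the product and grouping terms by the connected component $G$ of $k$ gives

$$\mathbb E\Big[\chi\prod_{l\in I\setminus k}(1+\phi_l)\Big]=\sum_G\mathbb E\Big[\chi\prod_{l\in G\setminus k}\phi_l\Big]\,\Xi(I\setminus G^+).$$

The sum is over connected $G\subseteq I$ containing $k$, and $G^+$ is $G$ together with its neighbors. There are at most $(d+1)^{2j}$ such sets of size $j$, since each is traced by a walk of length $2(j-1)$. By induction, $|\Xi(I\setminus G^+)|\le2^{(d+1)j}|\Xi(I\setminus k)|$. The display is therefore bounded in modulus by

$$\sup|\chi|\,\gamma^{-1}\sum_{j\ge1}3^{-j}\,|\Xi(I\setminus k)|=\frac{\sup|\chi|}{2\gamma}|\Xi(I\setminus k)|.$$

Taking $\chi=\phi_k$ proves the claim. So $\Lambda$ is holomorphic on $|z|_\infty<r$, and taking $\chi=u_k\exp(z_ku_k)$ shows that $|\partial_k\Lambda|\le C$ there.

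For real $z$ with $|z|_\infty\le r/2$, Cauchy's estimate now gives $|\nabla^2(\partial_k\Lambda)(z)[a,b]|\le C|a|_\infty|b|_\infty$. Choosing $b$ to be a vector of signs shows that the symmetric matrix $\nabla^3\Lambda(z)[a,\cdot,\cdot]$ has absolute row sums at most $C|a|_\infty$. Its operator norm obeys the same bound. Taylor's theorem gives (A2). For (A3), write

$$\Lambda(a+b)-\Lambda(a)-\Lambda(b)=\int_0^1\!\!\int_0^1a'\nabla^2\Lambda(\alpha_1a+\alpha_2b)\,b\;d\alpha_1\,d\alpha_2$$

and use $a'(\nabla^2\Lambda(z)-\Sigma)b=\int_0^1\nabla^3\Lambda(\alpha z)[a,z,b]\,d\alpha$. ∎

Let $\kappa=n^{1/16}\log n$, so that $\kappa^3n^{-1/4}\to0$. For $|\rho|\le\kappa/\sqrt n$, consider two laws for a pair $(u,w)$, and write $a=\rho B'w$.

- Under $\mathbb P$, $u$ follows the design and $w=\zeta+\rho\tilde x$, with $\zeta$ an independent standard normal vector.
- Under $\mathbb P^*$, $w$ is standard normal. Given $w$, the vector $u$ has density $\exp(a'u-\Lambda(a))$ with respect to the design.

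**Lemma A2.** *Uniformly in $\rho$, the total variation distance between $\mathbb P$ and $\mathbb P^*$ tends to zero. Under either law, $|a|=O_p(\kappa)$ and $|a|_\infty=O_p(\kappa n^{-1/4})$.*

*Proof.* Work under $\mathbb P$. Lemma A1 gives $|\tilde x|^2=n+O_p(\sqrt n)$. Since $a=\rho B'\zeta+\rho^2B'\tilde x$, the two norm bounds follow from (A1). Also,
$$a'\Sigma a=\rho^2(\zeta'S\zeta+2\rho\,\zeta'S\tilde x+\rho^2\tilde x'S\tilde x)=\rho^2\{n+O_p(\sqrt n)\}.$$
By (A2),
$$\log\frac{d\mathbb P}{d\mathbb P^*}=\Lambda(a)-\tfrac12\rho^2|\tilde x|^2=O_p(\kappa^3n^{-1/4}+\rho^2\sqrt n)=o_p(1).$$
The distance equals $\mathbb E(1-d\mathbb P^*/d\mathbb P)_+$, which tends to zero. ∎

### A.2 Theorem 1

We begin with a randomized version of Le Cam's discretization. The initial estimate has error $\tilde x'\varepsilon/|\tilde x|^2=O_p(n^{-1/2})=o_p(L)$. The probability that a rounding boundary separates it from $\beta$ therefore vanishes. We may thus take $\bar\beta$ to be the grid point nearest to $\beta$. Then $\theta=\beta-\bar\beta$ is independent of all other draws, and $|\theta|\le L/2$.

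Condition on $(\theta,\omega)$; all bounds are uniform in them. Put $\rho=\theta/\sqrt t$ and $w=\zeta_1+\rho\tilde x$. Then $|\rho|\le\kappa/\sqrt n$ and $v_1=\varepsilon+\sqrt t\,w$. By Lemma A2 we may work under $\mathbb P^*$. The joint law of all variables changes by $o(1)$ in total variation, so conditional laws change by $o_p(1)$.

The case $|f|_S=0$ is trivial, so rescale to $|f|_S=1$. Let $b=B'f$ and $D^*=w'Sf/\sqrt t$. Then $|b|\le C$, $b'\Sigma b=1$ and $\theta D^*=a'\Sigma b$. Substituting $\zeta_1=w-\rho\tilde x$ gives

$$D=D^*-\rho\,\tilde x'Sf/\sqrt t,\qquad T=T^*+\rho^2\tilde x'Sf,\qquad\text{where }T^*=b'u-a'\Sigma b.$$

Condition further on $\varepsilon$, $w$ and the rule's own draws. This fixes $f$, $a$, $b$ and $D^*$. By (A2), $u$ has conditional mean $\Sigma a+o_p(1)$ in Euclidean norm and conditional variance $\Sigma+o_p(1)$ in operator norm. Hence $\tilde x'Sf=O_p(\kappa)$, which yields

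$$T=T^*+o_p(1),\qquad D=D^*+o_p(1). \tag{A4}$$

For (a), let $|\lambda|\le c$. By (A3), the conditional cumulant generating function of $T^*$ is
$$\Lambda(a+\lambda b)-\Lambda(a)-\lambda a'\Sigma b=\Lambda(\lambda b)+o_p(1),$$
uniformly in $\lambda$. Here $\Lambda(\lambda b)$ is the cumulant generating function of $T^\circ$, and it is bounded. Laws with bounded moment generating functions on $[-c,c]$ are tight, and their limits are determined by those functions. A subsequence argument shows that the two laws merge. The normal limit follows from $\Lambda(\lambda b)=\lambda^2/2+O(|b|_\infty)$.

For (b), the conditional second moment of $T^*$ is $1+o_p(1)$. On the event $n/D^{*2}\le M$, (A4) gives $n(\hat\beta-\beta)^2=(n/D^{*2})T^{*2}+o_p(1)$. The conditional truncated risk is therefore at most $\min\{n/D^{*2},M\}+o_p(1)$. By (A4) this equals $\min\{n\,\mathrm{se}^2,M\}+o_p(1)$. Bounded convergence completes the proof. ∎

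### A.3 Proposition 1

We use two known identities for laws with finite second moments. Let $Z\sim\mathcal N(0,sI)$, $\varepsilon_s=\varepsilon+Z$ and $\Gamma_s=\operatorname{Var}(Z/s\mid\varepsilon_s)$. Note that $\psi^P_s(\varepsilon_s)=\mathbb E[Z/s\mid\varepsilon_s]$. Then

$$\mathrm{KL}(P_\tau\|Q_\tau)=\frac12\int_\tau^\infty\mathbb E_P\big|\psi^P_s(\varepsilon_s)-\psi^Q_s(\varepsilon_s)\big|^2ds, \tag{A5}$$

$$\frac{d}{ds}\mathbb E\operatorname{tr}\{S\operatorname{Var}(\varepsilon\mid\varepsilon_s)\}=s^2\,\mathbb E\operatorname{tr}(S\Gamma_s^2). \tag{A6}$$

The first is due to Verdú (2010) and Weissman (2010). The second is equation (2.25) in the arXiv version of El Alaoui and Montanari (2022). Both are usually written in terms of the signal-to-noise ratio $1/s$.

Since $\mathbb E\operatorname{Var}(\varepsilon\mid\varepsilon_s)\preceq sI$, integrating (A6) shows that for any $\tau>0$ and $s$ uniform on $[\tau,2\tau]$,

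$$\mathbb E\|S^{1/2}\Gamma_sS^{1/2}\|_F^2\le2C_0n/\tau^2. \tag{A7}$$

Now let $\theta=\lambda/\sqrt n$ and work under $\beta=0$, where $y=\varepsilon+Z$ is independent of $u$. All conditioning includes $s$. Put
$$a=\theta B'Z/s,\qquad\bar a=\mathbb E[a\mid y]=\theta B'\psi^P_s(y),\qquad\mathcal L(a)=\exp(a'u-\Lambda(a)).$$
Apply Lemma A2 with $\rho=\theta/\sqrt s$ and pass to the marginal law of $(u,y)$. This gives
$$\mathbb E\big|\ell_\lambda-\mathbb E[\mathcal L(a)\mid u,y]\big|\to0.$$

Call a vector *good* if its sup norm is at most $n^{-1/5}$ and its squared Euclidean norm is at most $C_1+1$, where $C_1=C_0\lambda^2/\tau$. By (A1), $\mathbb E|a|_4^4=O(1/n)$ and $\mathbb E(|a|^2-C_1)_+\to0$. Jensen's inequality gives the same for $\bar a$. Both vectors are thus good with probability tending to one. Since $\mathcal L(a)$ has mean one given $a$, we may replace $\mathbb E[\mathcal L(a)\mid u,y]$ by
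$$\mathcal L^\sharp=\mathbb E[\mathbf 1\{a\text{ good}\}\mathcal L(a)\mid u,y].$$

Let $a_1,a_2$ be conditionally independent copies of $a$ given $y$, and let $\iota_1,\iota_2$ indicate that they are good. When $\bar a$ is good, averaging over $u$ with (A3) gives

$$\mathbb E\big[(\mathcal L^\sharp-\mathcal L(\bar a))^2\mid y\big]=\mathbb E\big[\iota_1\iota_2e^{a_1'\Sigma a_2}-2\iota_1e^{a_1'\Sigma\bar a}+e^{\bar a'\Sigma\bar a}\mid y\big]+o(1). \tag{A8}$$

Let $V=\Sigma^{1/2}\operatorname{Var}(a\mid y)\Sigma^{1/2}$. By (A7), $\|V\|_F=\theta^2\|S^{1/2}\Gamma_sS^{1/2}\|_F=o_p(1)$. Given $y$, the second moment of $(a_1-\bar a)'\Sigma(a_2-\bar a)$ is $\|V\|_F^2$, and that of $(a_i-\bar a)'\Sigma\bar a$ is at most $C\|V\|_F$. So every exponent in (A8) equals $\bar a'\Sigma\bar a+o_p(1)$. The integrand is bounded, so (A8) is $o_p(1)$.

Thus $\ell_\lambda=\mathcal L(\bar a)+o_p(1)$. Here $\bar a'u=\lambda\Delta$, and $\Lambda(\bar a)=\lambda^2H/2+o_p(1)$ by (A2). Since $\mathbb E\Delta^2=\mathbb EH\le1/\tau$, this proves the expansion and tightness. Finally, $\Lambda(\bar a)$ is the cumulant generating function of $\Delta$ given $y$, evaluated at $\lambda$. This gives the joint limit. ∎

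### A.4 Theorem 2

We work under $\mathbb P^*$, as in Appendix A.2. Then $v_2=\varepsilon+\sqrt t(w+\zeta_2)$, where $w$ and $\zeta_2$ are independent standard normal vectors. Write
$$y_j=v_2+\sqrt{s_j-2t}\,\zeta_3=\varepsilon+Z_j,\qquad\psi_j=\psi^P_{s_j}(y_j).$$
Given $\omega$, we have $Z_j\sim\mathcal N(0,s_jI)$. Note that $y_m=v_2$.

*Step 1: the added noise stands in for the score.* Let $\Pi$ be an orthogonal projection of rank at most $\sqrt n$. Suppose it is determined by $\omega$, $y_j$, and draws independent of $(\varepsilon,w,Z_j)$. We claim that

$$\big|\Pi S^{1/2}(w/\sqrt t-\psi_j)\big|=o_p(\sqrt n). \tag{A9}$$

Gaussian regression gives $w/\sqrt t=Z_j/s_j+R$. Given $\omega$, the remainder $R$ is independent of $(\varepsilon,Z_j)$ and has variance at most $I/t$. Hence $\mathbb E|\Pi S^{1/2}R|^2\le Cn^{5/8}$. By Cauchy–Schwarz and (A7),
$$\mathbb E\big|\Pi S^{1/2}(Z_j/s_j-\psi_j)\big|^2=\mathbb E\operatorname{tr}(\Pi S^{1/2}\Gamma_{s_j}S^{1/2})\le Cn^{1/4}\,2^j\sqrt n\le Cn^{7/8}.$$
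This proves (A9).

*Step 2: the standard error.* From now on, $\Pi$ projects onto the image of the candidates' span under $S^{1/2}$. Put
$$h_1=\Pi S^{1/2}w/\sqrt t,\qquad h_2=\Pi S^{1/2}\zeta_2/\sqrt t=S^{1/2}f.$$
By (A9) with $j=m$, and the symmetry between $w$ and $\zeta_2$, both vectors are within $o_p(\sqrt n)$ of $\Pi S^{1/2}\psi_m$. By (A4), $1/\mathrm{se}=|h_1'h_2|/|h_2|+o_p(1)$, with $0/0=0$. This ratio is within $2|h_1-h_2|$ of $|h_1|$. Therefore

$$1/\mathrm{se}=|h_1|+o_p(\sqrt n). \tag{A10}$$

For fixed $j$, (A5) and (2) give

$$\mathbb E|f_j-\psi_j|_S^2\le C_0\,2^{j+1}\,\mathrm{KL}(P_{2^{-j}}\|Q_{2^{-j}})=o(n). \tag{A11}$$

Let $\Pi_j$ project onto $S^{1/2}f_j$. Then $|h_1|\ge|\Pi_jS^{1/2}w|/\sqrt t$, and $|\Pi_jS^{1/2}\psi_j|\ge|\psi_j|_S-|f_j-\psi_j|_S$. Applying (A9) to $\Pi_j$ yields

$$1/\mathrm{se}\ge|\psi_j|_S-o_p(\sqrt n). \tag{A12}$$

*Step 3: part (a).* Fix $M$, and fix $j\ge0$ with $2^{1-j}\le\tau$. Let $H=|\psi_j|_S^2/n$. Pass to a subsequence on which the truncated risk of $\hat\beta$ tends to its limit superior and $H\Rightarrow H_\infty$. By Theorem 1(b) and (A12), that limit is at most $\mathbb E[1/H_\infty]\in(0,\infty]$.

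It remains to show that $\mathcal R^*(P_\tau)\ge\mathbb E[1/H_\infty]$. An oracle facing the known noise level $s_j\le\tau$ can add further noise, so it suffices to bound that oracle's risk. Put a finitely supported prior $\nu$ on $\lambda=\sqrt n\beta$. The Bayes risk with truncation $M'$ is
$$\mathbb E_{\beta=0}\Big[\inf_z\sum_\lambda\nu(\lambda)\min\{(z-\lambda)^2,M'\}\,\ell_\lambda\Big].$$
The integrand is nonnegative and continuous in $(\ell_\lambda)$. By Proposition 1 and Fatou's lemma, the limit inferior is at least the Bayes risk from observing $H_\infty$ and $\Delta\sim\mathcal N(\lambda H_\infty,H_\infty)$.

The loss is bounded and Lipschitz, so this last risk is weakly continuous in the prior. As $\nu$ approaches $\mathcal N(0,\gamma)$, it tends to $\mathbb E\min\{\xi^2/(H_\infty+1/\gamma),M'\}$. Letting $\gamma$ and $M'$ grow gives $\mathbb E[1/H_\infty]$.

*Step 4: part (b).* Write $\psi=\psi(\varepsilon)$. Since $\psi_j=\mathbb E[\psi\mid y_j,\omega]$, we have $\mathbb E|\psi-\psi_j|_S^2\le J(P)-J(P_{2^{1-j}})$. Regularity thus gives $|\psi-\psi_m|_S=o_p(\sqrt n)$. The distance from $S^{1/2}\psi_m$ to the range of $\Pi$ is at most
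$$|\psi_m-\psi|_S+|\psi-\psi_j|_S+|\psi_j-f_j|_S.$$
Letting $n\to\infty$ and then $j\to\infty$, with (A11), shows that this distance is $o_p(\sqrt n)$. By Step 2,
$$|f-\psi_m|_S=o_p(\sqrt n),\qquad1/\mathrm{se}=|\psi|_S+o_p(\sqrt n).$$
Hence $J(P)\,\mathrm{se}^2\to1$ in probability, and $D>0$ with probability tending to one.

By Jensen's inequality and (A1), $\mathbb E|B'\psi_m|_4^4\le Cn^{5/4}$. So $|B'f|_\infty\le|B'\psi_m|_4+C|f-\psi_m|_S=o_p(\sqrt n)$. Theorem 1(a) gives the normal limit, and hence $\mathcal R(\hat\beta)\le\limsup n/J(P)$.

For the lower bound we use the van Trees inequality (Gill and Levit, 1995). It bounds Bayes quadratic risk below by the reciprocal of the sum of the model's and the prior's Fisher information. Give $\sqrt n\beta$ the cosine-squared prior on $[-\sqrt M/2,\sqrt M/2]$, whose information is $4\pi^2/M$. Clipping an estimator to this interval cannot increase its loss, and makes the truncation inactive. Thus, for every $\check\beta$, averaging over the prior gives

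$$\mathbb E\min\{n(\check\beta-\beta)^2,M\}\ge\big(J(P)/n+4\pi^2/M\big)^{-1}. \tag{A13}$$

Therefore $\mathcal R^*(P)\ge\limsup n/J(P)\ge\mathcal R(\hat\beta)$. The reverse inequality holds because the oracle may use $\hat\beta$. ∎

### A.5 Theorem 3

The hypotheses give $n\asymp N$. Comparison with $\mathcal N(0,\tau I)$ gives $\mathrm{Cap}_\tau(\mathcal P)\le C_0N/(2\tau)$.

*(a)* We use the redundancy–capacity theorem of Kemperman (1974). If a family has finite capacity, the mixtures along a maximizing sequence of priors converge in total variation. The divergence of every member from the limit is at most the capacity.

Apply this to $\{P_{1/j}:P\in\mathcal P\}$. The unsmoothed mixtures have bounded second moments, so a subsequence converges weakly to a law $Q^j$ with the same moment bound. The limit in the theorem is then $Q^j_{1/j}$. Set $Q=\sum_{j\ge1}2^{-j}Q^j$. For $1/j\le\tau$, data processing gives
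$$\sup_{P\in\mathcal P}\mathrm{KL}(P_\tau\|Q_\tau)\le\mathrm{Cap}_{1/j}(\mathcal P)+j\log2=o(n).$$

*(b)* Fix $\tau,c_1>0$ and a subsequence on which $\mathrm{Cap}_\tau(\mathcal P)\ge4c_1n$. Choose a constant $\bar s>\tau$ with $\mathrm{Cap}_{\bar s}(\mathcal P)\le c_1n$. Take a fixed uniform grid on $[\tau,\bar s]$ with mesh at most $c_1\tau/C_0$, and put $c_2=c_1/(C_0\bar s)$.

For any law $P$, the map $s\mapsto J(P_s)$ is nonincreasing and takes values in $[0,n/\tau]$ on this interval. We can therefore split $\mathcal P$ into a bounded number of cells, within which $J(P_s)$ varies by at most $c_2n$ at each grid point. By the chain rule for mutual information, the capacity of $\mathcal P$ exceeds the largest cell capacity by at most the logarithm of the number of cells. So for large $n$, some prior $\nu$ on a single cell has $\sum\nu(P)\mathrm{KL}(P_\tau\|\bar P_\tau)\ge3c_1n$.

The score of $\bar P_s$ is the posterior mean of the score of $P_s$. Hence
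$$G(s):=\sum\nu(P)J(P_s)-J(\bar P_s)=\sum\nu(P)\,\mathbb E_P\big|\psi^P_s-\psi^{\bar P}_s\big|_S^2.$$
By (A5) and $S\succeq I/C_0$, we get $\int_\tau^{\bar s}G(s)\,ds\ge4c_1n/C_0$. Both terms defining $G$ are nonincreasing, so the left Riemann sum falls short of the integral by at most $c_1n/C_0$. Some grid point $s$ thus has $G(s)\ge2c_2n$. Passing to a further subsequence, we may take $s$ fixed. Every $P$ in the cell then satisfies $J(P_s)\ge J(\bar P_s)+c_2n$.

Apply (A13) to $\bar P_s$ with $M_1=8\pi^2/c_2$. Risk under the mixture is the average of the risks. So for every estimator, some $\beta$ and some $P$ in the cell satisfy
$$\mathbb E_{\beta,P_s}\min\{n(\check\beta-\beta)^2,M_1\}\ge\big(J(P_s)/n-c_2/2\big)^{-1}.$$
Multiplying by $J(P_s)/n\le1/\tau$ proves the claim with $M=M_1/\tau$ and $\eta=c_2\tau/2$.

*(c)* If capacity is sublinear, the model $Q_s$ from (a) learns every $P_s$. The moment bound implies Assumption 2, so Theorem 2(b) applies. Conversely, a standard normal limit along every sequence would make the limit superior of the risk in (b) at most one. ∎

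### A.6 Propositions 2 and 3

*Proposition 2.* Since $Q_\tau\ge q_kQ^k_\tau$, we have $\mathrm{KL}(P_\tau\|Q_\tau)\le\log(1/q_k)+\mathrm{KL}(P_\tau\|Q^k_\tau)$. For any coupling $(\varepsilon,\varepsilon^k)$ of $P$ and $Q^k$, joint convexity bounds the last term by $\mathbb E|\varepsilon-\varepsilon^k|^2/(2\tau)$. ∎

*Proposition 3.* We may assume the bound is finite, so that $|A\varepsilon^0|_S=O_p(\sqrt n)$. Under $\mathbb P^*$, the span contains
$$f^A=A(v_2-\beta\mu)=A\varepsilon^0+\sqrt t\,A(w+\zeta_2).$$
Gaussian second-moment calculations give
$$w'Sf^A/\sqrt t=\operatorname{tr}(AS)+O_p(\sqrt{n/t}),\qquad|f^A|_S=|A\varepsilon^0|_S+O_p(\sqrt{nt}).$$
Equation (A10) did not use (2), and $|h_1|\ge w'Sf^A/(\sqrt t\,|f^A|_S)$. Therefore
$$\min\{n\,\mathrm{se}^2,M\}\le\min\big\{n|A\varepsilon^0|_S^2/\operatorname{tr}(AS)^2,\,M\big\}+o_p(1).$$
Theorem 1(b) completes the proof. ∎

### A.7 Theorem 4

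Write $q=1/p\in[0,1]$, $r=1/(1+q)$ and $\|S\|_r=(\operatorname{tr}S^r)^{1/r}$. For each $p$, $V_p(\delta)$ is inversely proportional to $\|S_\delta\|_r$.

*Upper bound.* Let $\mathcal Q_K$ be the set of positive semidefinite $K\times K$ matrices with diagonal $1/4$. Every assignment covariance is dominated by a member of $\mathcal Q_K$. Define
$$\varphi_\Sigma(q)=\log\|W\Sigma W'\|_r,\qquad\varphi^*(q)=\max_{\Sigma\in\mathcal Q_K}\varphi_\Sigma(q).$$
Let $\lambda_i$ be the positive eigenvalues of $W\Sigma W'$. The Gibbs variational formula gives
$$\varphi_\Sigma(q)=\max_\nu\Big\{\sum_i\nu_i\log\lambda_i-(1+q)\sum_i\nu_i\log\nu_i\Big\},$$
where $\nu$ ranges over probability vectors. So for each $q$ there are a maximizer $\Sigma_q$ and an affine function $l_q\le\varphi_{\Sigma_q}\le\varphi^*$. This function satisfies $l_q(q)=\varphi^*(q)$ and has slope $\gamma_q\in[0,\log N]$.

We now use the standard quadratic rate for tangent approximations (see Rote, 1992). For any $q,\tilde q$, the inequality $l_q(\tilde q)\le l_{\tilde q}(\tilde q)$ implies
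$$0\le\varphi^*(q)-l_{\tilde q}(q)\le(\gamma_q-\gamma_{\tilde q})(q-\tilde q).$$
In particular, $\gamma_q$ is nondecreasing in $q$.

Let $k=\lceil\sqrt{\log N}\rceil$ and split $[0,2]$ into $2k$ equal intervals. Group the values of $q$ by the interval containing $q+\gamma_q/\log N$. Within a group, the product above is at most $\log N/k^2\le1$.

Pick one $\Sigma_q$ from each nonempty group, and let $\bar\Sigma$ be their average. Then $\varphi_{\bar\Sigma}\ge\varphi^*-1-\log(2k)$ on $[0,1]$. Treating the units with positive entries in a $\mathcal N(0,\bar\Sigma)$ draw gives an assignment covariance of at least $(2/\pi)\bar\Sigma$, as BHM show in proving their rounding bound. Hence $\mathrm{Price}(W)\le\pi ek$.

*Lower bound.* Let $k=\lfloor\sqrt{\log_2N}\rfloor$ and $K=2^{k^2}$. We use $K$ units and give any remaining outcome units zero exposure. Take nested partitions into $m_j=2^{jk}$ equal groups, for $j=0,\dots,k$. Let $A_j$ average within the groups at level $j$. Put $\Pi_0=A_0$, $\Pi_j=A_j-A_{j-1}$ and
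$$W=\sum_{j=0}^k2^{-j^2/4}\Pi_j.$$
This is a convex combination of the $A_j$, so it is nonnegative.

Consider $q=i/k$ for $i\in\{0,\dots,k\}$. Independent fair coin flips across the level-$i$ groups give $S\succeq2^{-i^2/2}\frac{K}{4m_i}A_i$. The best design therefore has $\|S\|_r\ge2^{i^2/2}K/4$.

Now take any design $\delta$, and let $b_j=\operatorname{tr}(\Pi_j\operatorname{Var}_\delta(g))$. Then $\sum_jb_j\le K/4$. The block $\Pi_jS_\delta\Pi_j$ has trace $2^{-j^2/2}b_j$ and rank at most $m_j$. By concavity of $z\mapsto z^r$,
$$\operatorname{tr}S_\delta^r\le\sum_j\operatorname{tr}(\Pi_jS_\delta\Pi_j)^r\le\sum_j\big(2^{ij-j^2/2}b_j\big)^r.$$
Let $C_2=\sum_{l\in\mathbb Z}2^{-l^2/4}$. Using $r\ge1/2$ and then Cauchy–Schwarz,
$$2^{-i^2/2}\|S_\delta\|_r\le\Big(\sum_j2^{-(i-j)^2/4}\sqrt{b_j}\Big)^2\le C_2\sum_j2^{-(i-j)^2/4}b_j.$$
The right side sums over $i$ to at most $C_2^2K/4$. So for some $i$, the design falls short of the optimum by a factor of at least $(k+1)/C_2^2\ge\sqrt{\log_2N}/C_2^2$. ∎
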